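# The Cost of Stationarity in Risk-Averse Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) with optimized certainty equivalents (OCEs) in the objective and the constraints is nonconvex, so its algorithms aim for stationary points. Lee et al. (2025) reach an $\epsilon$-stationary point with $O(\epsilon^{-8})$ calls to a risk-neutral solver and as many trajectories. We determine how far this can be improved when there is one constraint. Up to logarithms, $\epsilon^{-1/2}$ solver calls and $\epsilon^{-4}$ trajectories are each necessary, and together they suffice. We then show that knowing the model does not allow running time polynomial in $\log(1/\epsilon)$, unless CLS = FP. The problem is CLS-hard under the assumptions of Lee et al., at every fixed discount factor. For finite models with two actions, hardness holds for every smooth, computable OCE other than the mean and the entropic risk. It persists even when full strong duality holds and the optimal multiplier is known.

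## 1 Introduction

An agent that respects a safety limit on average may still violate it badly on rare occasions. Lee, Saglam, Pougkakiotis, Karbasi and Kalogerias [1] address this by applying OCEs to the per-stage rewards under the occupancy measure. Each OCE contributes one auxiliary variable, which we call a *threshold*. Once the thresholds and multipliers are fixed, an ordinary RL problem remains. Their algorithm solves this problem, samples a trajectory, and takes a descent-ascent step. It reaches an $\epsilon$-stationary point in $O(\epsilon^{-8})$ iterations [1, Theorem 3.12]. They name two limitations: the expense of repeated policy optimization, and the open status of full strong duality. We ask how much of the expense is unavoidable, and whether strong duality would remove it.

**Risk-Averse RL.** Local methods for a single reward-based risk measure appear in [2, 3]. Hardness results such as [4, 5] concern global optimization or feasibility, and either risk of the total return or an unbounded number of constraints. They do not apply to stationary points.

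**Complexity of Stationary Points.** The rate in [1] extends the analysis of [6]. Other methods reach $\tilde O(\epsilon^{-6})$ on general stochastic nonconvex-concave problems [7]. Lower bounds such as [8] use long chains of coordinates, whereas here one constraint gives only two thresholds. Smooth functions in the plane have query complexity $\tilde\Theta(\epsilon^{-1/2})$ [9, 10, 11]. When they are given by circuits, finding a KKT point is complete for CLS = PPAD ∩ PLS [13]. The same holds for quadratic programs [14], even with two negative eigenvalues [15]. Those programs may have many convex directions. Our Lagrangian is linear in the occupancy measure, so the computation must be carried out by the dynamics of a Markov decision process (MDP).

**Contributions.**

- For one constraint, we prove matching bounds of $\tilde\Theta(\epsilon^{-1/2})$ solver calls and $\tilde\Theta(\epsilon^{-4})$ trajectories (Theorems 3.1 and 3.2).
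- Our main result is that finding a stationary point is CLS-hard for explicitly given MDPs that satisfy the assumptions of [1] (Theorem 3.3).
- For finite MDPs, we prove hardness for every admissible OCE except the mean and the entropic risk, and completeness for piecewise polynomial utilities. With one threshold the problem takes polynomial time (Theorem 3.5 and Proposition 3.6).

Thus, adding one risk constraint to the setting of [2] changes the complexity of local optimization.

The algorithm of Theorem 3.1 adapts gradient flow trapping [10, 11] to nonsmooth, noisily evaluated functions; see [12] for a smooth version with inexact values. The lower bound on calls is a reduction from [9, 10]. The hardness proof borrows Barrington's commutator simulation of circuits [17], the recursive approximation of a parabola [18], sign amplification as in quantum signal processing [19], and the use of several overlapping grids [14].

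## 2 Background

**Notation.** Vector norms are Euclidean. For a convex set $\mathcal X$, $\Pi_{\mathcal X}$ is the projection and $N_{\mathcal X}$ the normal cone. The discount factor $\gamma\in(0,1)$ is a fixed rational. Tildes hide powers of $\log(1/\epsilon)$.

### 2.1 Risk Measures

The OCE of a bounded reward $Z$ is $\sup_t\{t+\mathbb E\,g(Z-t)\}$, where the utility $g$ is concave and nondecreasing, $g(0)=0$ and $1\in\partial g(0)$ [16]. We call $g$ *admissible* if $g'$ is locally Lipschitz, $g$ is $C^3$ outside a finite set, and $g,g'$ can be computed to $n$ digits in time $\mathrm{poly}(n)$ on bounded sets. The *entropic risks* have $g(z)=(1-e^{-\theta z})/\theta$. The *quadratic utility* is $z-z^2/2$ for $z\le1$ and $1/2$ beyond.

**Smoothed CVaR.** Appendix A.7 of [1] smooths CVaR by adding noise to the rewards. If $U$ is uniform on $[-1,1/\beta-1]$, then

$$\tfrac12-\tfrac1\beta\,\mathbb E(-z-U)_+=z-z^2/2\qquad\text{for }1-1/\beta\le z\le1 .$$

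For every level $\beta\in(0,1)$, the left side is an admissible utility that gives neither the mean nor an entropic risk. For $\beta\le1/2$ it equals the quadratic utility on $[-1,1]$. Our results for the quadratic utility therefore also hold for this smoothed CVaR, with thresholds kept in $[-1/2,1/2]$, where the optimal ones lie.

### 2.2 Constraints and the Partial Lagrangian Relaxation

Let $\nu$ range over the normalized occupancy measures, and put $h_i(\nu,t_i)=t_i+\mathbb E_\nu\, g(r_i-t_i)$. Up to the factor $1/(1-\gamma)$, the problem of [1] is

$$\max_{\nu,\,t}\ h_0(\nu,t_0)\quad\text{s.t.}\quad h_i(\nu,t_i)\ge c_i,\quad i=1,\dots,m. \tag{1}$$

Risk-neutral terms need no threshold. Let $k\le m+1$ be the number of thresholds, $\mathcal T\subset\mathbb R^k$ the product of the reward ranges, and $\Lambda\subset\mathbb R^m_+$ a box. Define

$$\mathcal L(\nu,t,\lambda)=h_0+\sum_{i=1}^m\lambda_i(h_i-c_i),\qquad F(t,\lambda)=\max_\nu\mathcal L(\nu,t,\lambda),\qquad \Phi(t)=-\min_{\lambda\in\Lambda}F(t,\lambda).$$

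**Definition 2.1 (Regularity).** A family of instances is *regular* if $\Lambda$ contains an optimal multiplier and Assumptions 3.4, 3.8 and 3.10 of [1] hold. That is:

- Slater's condition holds for every $t$ in a convex compact set around an optimal $t^*$;
- $F$ is $\ell$-smooth on $\mathcal T\times\Lambda$, where we take $\ell\ge1$;
- sample gradients under a maximizing policy are unbiased and have bounded variance.

We also require $\ell$, the rewards, $\Lambda$ and the Lipschitz constants to be bounded uniformly over the family.

**Definition 2.2 ([1, Definition 3.11]).** A point $t\in\mathcal T$ is *$\epsilon$-stationary* if $\|\nabla\Phi_{1/2\ell}(t)\|\le\epsilon$, where $\Phi_{1/2\ell}(t)=\min_{v\in\mathcal T}\{\Phi(v)+\ell\|v-t\|^2\}$.

Minimizing over all $v\in\mathbb R^k$, as in [1], gives the same minimizer, since projection onto $\mathcal T$ does not increase $\Phi$.

### 2.3 Stationary Points in the Plane

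Let $\mathcal X=[1/4,5/4]^2$. Let $\mathcal C$ consist of the functions $\phi:\mathcal X\to[-1,1]$ such that $\phi$ and $\nabla\phi$ are 1-Lipschitz. A point $v\in\mathcal X$ is *$\eta$-KKT* if $\operatorname{dist}(\nabla\phi(v),N_{\mathcal X}(v))\le\eta$. We use two known results, after translation, scaling and a change of sign.

**Fact 2.3 ([9]; [10, Section 6] for randomized algorithms).** Finding an $\eta$-KKT point of $\phi\in\mathcal C$ with probability $2/3$ takes $\tilde\Omega(\eta^{-1/2})$ queries to $\phi$ and $\nabla\phi$.

**Fact 2.4 ([13, Theorems 4.1 and 5.1]).** Let $\eta$ be given in binary, and let $\phi,\nabla\phi$ be given by well-behaved arithmetic circuits, which can be evaluated in polynomial time. Finding an $\eta$-KKT point is CLS-hard, even under the promise $\phi\in\mathcal C$. The corresponding problem over any bounded polytope, with given Lipschitz bounds, is in CLS.

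## 3 Main Results (Limits of Local Optimization)

### 3.1 Wrappers for Black-Box Solvers

A *wrapper* may call a solver at any $(t,\lambda)\in\mathcal T\times\Lambda$. It receives a policy whose Lagrangian value is within $\delta$ of $F(t,\lambda)$. It may sample trajectories from the policies it has received. Algorithm 1 of [1] accesses the MDP through these two operations.

**Theorem 3.1 (Upper Bound).** *Fix $m$ and a regular family with $k\ge1$ thresholds. If $\delta\le\epsilon^2/\mathrm{polylog}(1/\epsilon)$, some wrapper finds an $\epsilon$-stationary point with probability at least $2/3$ using*

$$\tilde O\big(\epsilon^{-(k-1)/2}\big)\ \text{solver calls}\qquad\text{and}\qquad\tilde O\big(\epsilon^{-4}+\epsilon^{-(k+3)/2}\big)\ \text{trajectories.}$$

**Theorem 3.2 (Lower Bounds).** *For every $\gamma$ there is a regular family, with $m=1$ and the quadratic utility, on which any wrapper that succeeds with probability $2/3$ needs, in the worst case,*

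*(a) $\tilde\Omega(\epsilon^{-1/2})$ solver calls, even with unlimited trajectories and $\delta=\epsilon^c$ for any constant $c$;*

*(b) $\Omega(\epsilon^{-4})$ trajectories, even with unlimited calls to an exact solver.*

The proofs are in Appendices A.1 and A.3. For a risk-averse objective with one risk constraint, $k=2$, and both bounds match.

### 3.2 Known Models

Black-box bounds leave open whether an algorithm that reads the MDP could do much better.

**Theorem 3.3 (Hardness under Regularity).** *For every $\gamma$ there is a regular family, with $m=1$ and the quadratic utility, for which finding an $\epsilon$-stationary point is CLS-hard when $\epsilon$ is given in binary. The MDPs have finitely many states, action set $[0,1]$, and transition probabilities given explicitly as polynomials in the action.*

With finitely many actions, $F$ is usually not smooth. We then use the first-order conditions directly.

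**Definition 3.4.** A point $t\in\mathcal T$ is *$\epsilon$-critical* if some $\nu$ and $\lambda\in\Lambda$ satisfy

$$\max_{\nu'}\mathcal L(\nu',t,\lambda)-\min_{\lambda'\in\Lambda}\mathcal L(\nu,t,\lambda')\le\epsilon,\qquad\|\nabla_t\mathcal L(\nu,t,\lambda)\|\le\epsilon. \tag{2}$$

**Theorem 3.5 (Finite MDPs).** *Fix $\gamma$ and an admissible $g$ whose OCE is neither the mean nor an entropic risk.*

*(a) Finding an $\epsilon$-critical point is CLS-hard for finite MDPs with two actions and $m=1$. This holds even if Slater's condition has a constant margin on a neighborhood of $t^*$ of constant radius.*

*(b) The problem is CLS-complete if $g$ is piecewise polynomial with rational coefficients and breakpoints.*

*(c) For the quadratic utility, the hard instances satisfy full strong duality with multiplier $1$. That is, the value of (1) equals $\max_{\nu,t}\mathcal L(\nu,t,1)$.*

**Proposition 3.6 (One Threshold).** *For finite MDPs with admissible $g$, $k=1$ and any $m$, an $\epsilon$-critical point can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

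The proofs are in Appendices A.6 and A.7.

**Full Strong Duality.** A gap can occur in general. Take one state and two actions with $(r_0,r_1)=(1,0)$ and $(0,1)$. Maximize the mean of $r_0$, subject to the lower-tail CVaR of $r_1$ at level $\beta<1$ being at least $1/2$. The optimal value is $\beta/2$, while the full dual function is at least $\max\{1-\lambda/2,\lambda/2\}\ge1/2$. Theorem 3.5(c) shows that the problem remains hard without such a gap.

### 3.3 Value Functions That Compute

Define the *soft maximum* $S(x,y)=\max_{a\in[0,1]}\{ax+(1-a)y+a(1-a)\}$. A *network* is a list of functions on $\mathbb R^2$, called nodes. Each node has one of the forms

$$\alpha+\langle d,u\rangle+\textstyle\sum_j w_jV_j(u)\ \ (w_j\ge0),\qquad S(V_i,V_j),\qquad\max\{V_i,V_j\},$$

with rational coefficients and earlier nodes $V_i,V_j$. The last node is the output. A network is *smooth* if it omits the third form, and *hard* if it omits the second. These are input-convex networks in the spirit of [20], and they are the Bellman equations of acyclic MDPs.

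**Lemma 3.7.** *Given circuits for $\phi\in\mathcal C$ and a number $\eta>0$, one can compute in polynomial time a smooth network $V$ and an integer $K\ge1$ such that*

$$\|\nabla V(u)-Ku-\nabla\phi(u)\|\le\eta\qquad\text{for all }u\in\mathcal X.$$

In the reduction, the concavity of the OCE in its threshold cancels the term $Ku$ and leaves $\nabla\phi$.

The difficulty in the lemma is that a network cannot subtract. Simulating a circuit by differences of nodes leaves a convex residue that depends on the computation. This residue is much larger than the result and can create spurious stationary points. We avoid it by keeping all intermediate values on spheres. There, $-x_1^2$ equals the sum of the other squares minus a constant, so subtraction is free. The proof is in Appendices A.4 and A.5.

## 4 Conclusion

For one risk constraint, the rate $\epsilon^{-8}$ of [1] improves to $\epsilon^{-1/2}$ solver calls and $\epsilon^{-4}$ trajectories, and no further, up to logarithms. In a known model, high-precision stationarity is easy with one threshold and CLS-hard with two.

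**Limitations.** We do not determine the optimal number of calls for $k\ge3$, or of trajectories for $k\ge6$. Theorem 3.2(a) concerns calls with Lagrangian rewards. The hardness results use exponentially small $\epsilon$. They do not cover unsmoothed CVaR in finite MDPs, where for fixed $m$ one can enumerate the thresholds, as in [5]. For the two excluded risk measures, (1) is equivalent to a linear program.

## References

[1] J. H. Lee, B. Saglam, S. Pougkakiotis, A. Karbasi, D. Kalogerias. Risk-averse constrained reinforcement learning with optimized certainty equivalents. NeurIPS, 2025. arXiv:2510.20199.

[2] M. Bonetti, L. Bisi, M. Restelli. Risk-averse optimization of reward-based coherent risk measures. *Artificial Intelligence*, 2023.

[3] L. Xia, P. W. Glynn. Risk-sensitive Markov decision processes with long-run CVaR criterion. arXiv:2210.08740.

[4] S. Mannor, J. N. Tsitsiklis. Mean-variance optimization in Markov decision processes. ICML, 2011.

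[5] J. Křetínský, T. Meggendorfer. Conditional value-at-risk for reachability and mean payoff in Markov decision processes. LICS, 2018.

[6] T. Lin, C. Jin, M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

[7] H. Rafique, M. Liu, Q. Lin, T. Yang. Weakly-convex–concave min–max optimization: provable algorithms and applications in machine learning. *Optimization Methods and Software*, 2022.

[8] M. Zhang, Z. Xu, A. M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex–concave minimax optimization. arXiv:2609.17973.

[9] S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

[10] S. Bubeck, D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.

[11] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

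[12] W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990.

[13] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM*. arXiv:2011.01929.

[14] J. Fearnley, P. W. Goldberg, A. Hollender, R. Savani. The complexity of computing KKT solutions of quadratic programs. STOC, 2024.

[15] The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880.

[16] A. Ben-Tal, M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Mathematical Finance*, 2007.

[17] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 1989.

[18] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

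[19] G. H. Low, T. J. Yoder, I. L. Chuang. Methodology of resonant equiangular composite quantum gates. *Physical Review X*, 2016.

[20] B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.

## A Supporting Details and Proofs

### A.1 Proof of Theorem 3.1

**Convex subproblems.** A trajectory read at a geometric time is a sample from $\nu$. So one call and $\tilde O(\eta^{-2})$ trajectories estimate $F(t,\lambda)$ within $\eta+\delta$. By a union bound, we may assume that all estimates are accurate.

Consider ternary search on a convex Lipschitz function whose values are known within $\eta$. By convexity, discarding a third of the interval raises the minimum by at most $2\eta$. Hence $O(\log(1/\eta))$ steps give error $O(\eta\log(1/\eta))$. Partial minimization preserves convexity, so the searches can be nested in any fixed dimension.

Both $F(t,\cdot)$ and $\Phi+\frac\ell2\|\cdot-z\|^2$ are convex, for any $z$. With $\tilde O(1)$ calls and $\tilde O(\eta^{-2})$ trajectories we can therefore do either of the following:

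- evaluate $\Phi$ within $\eta$;
- minimize $\Phi$ within $2\eta$ over a box of diameter at most $\sqrt{\eta/\ell}$, by taking $z$ in the box.

**Trapping.** We maintain a box $R\subset\mathcal T$, a point $x\in R$ and a slope $\alpha\le\epsilon/8$ such that

$$\Phi(y)>\Phi(x)-\alpha\|y-x\|\quad\text{for all $y$ on the boundary of $R$ relative to }\mathcal T. \tag{3}$$

Initially $R=\mathcal T$ and $\alpha=\epsilon/16$, and (3) is vacuous. Each round removes a third of the longest side. We stop once $\operatorname{diam}R\le\epsilon/(12\ell)$, which takes $J=O(\log(1/\epsilon))$ rounds.

Let $r$ be the longest side and $\eta=\epsilon r/(700J)$. Cut $R$ into thirds along this side. Divide the two cuts into cells of diameter at most $\min\{\sqrt{\eta/\ell},\eta/\epsilon\}$, and select a $2\eta$-minimizer of $\Phi$ in each cell. Compute estimates $\hat\Phi$, with error at most $\eta$, at $x$ and at the selected points.

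Call a selected point $y'$ *reachable* if $\hat\Phi(y')\le\hat\Phi(x)-\alpha\|y'-x\|-2\eta$. Let $x'$ minimize $\hat\Phi$ among $x$ and the reachable points. Then $\Phi(x')\le\Phi(x)-\alpha\|x'-x\|$. By the triangle inequality, (3) holds for $x'$ on the old boundary.

Every selected $y'$ satisfies $\hat\Phi(y')>\hat\Phi(x')-\alpha\|y'-x'\|-2\eta$, since otherwise it would be reachable and better than $x'$. Hence every $y$ on either cut satisfies

$$\Phi(y)>\Phi(x')-\alpha\|y-x'\|-7\eta .$$

The farther cut is at distance at least $r/6$ from $x'$. Discard the third beyond it, replace $x$ by $x'$, and add $42\eta/r$ to $\alpha$. This preserves (3), and $\alpha$ stays below $\epsilon/8$.

**Output.** At the end, let $y^*$ minimize $\Phi$ over $\{y\in R:\Phi(y)\le\Phi(x)-\alpha\|y-x\|\}$. By the triangle inequality, $y^*$ minimizes $\Phi+\alpha\|\cdot-y^*\|$ on $R$. By (3), it is not on the relative boundary. So it is a local minimizer on $\mathcal T$, and hence a global one, of the convex function $\Phi+\alpha\|\cdot-y^*\|+\frac\ell2\|\cdot-y^*\|^2$.

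Its proximal point is therefore within $2\alpha/\ell$ of it, so $\|\nabla\Phi_{1/2\ell}(y^*)\|\le4\alpha\le\epsilon/2$. The proximal map is 2-Lipschitz, so $\nabla\Phi_{1/2\ell}$ is $6\ell$-Lipschitz. Thus $x$ is $\epsilon$-stationary.

A round uses $\tilde O((r/\epsilon)^{(k-1)/2})$ calls, each with $\tilde O((\epsilon r)^{-2})$ trajectories. Maximizing over $\Omega(\epsilon)\le r\le O(1)$ gives the stated bounds. ∎

### A.2 Prescribing the Lagrangian

**Lemma A.1.** *Let $g$ be as in Theorem 3.5. There are a finite set $Y\subset\mathbb Q$, a distribution $\mu$ with support $Y$, signed measures $\mu^A,\mu^B$ on $Y$ of total mass zero, and $\kappa>0$ such that*

$$\bar h(t)=t+\int g(y-t)\,d\mu,\qquad A(t)=\int g(y-t)\,d\mu^A,\qquad B(t)=\int g(y-t)\,d\mu^B$$

*are $C^3$ near $0$ and satisfy*

$$\bar h'(0)=A'(0)=B(0)=0,\qquad-\bar h''(0)=A(0)=B'(0)=\kappa .$$

*Proof.* Suppose that $g'\le1$ everywhere, or $g'\ge1$ everywhere. Then $g(z)=z$ on a half-line, and the OCE is the mean. Suppose instead that $1,g,g'$ are linearly dependent. Then $g'=1-\theta g$ for some $\theta$, and the OCE is the mean or entropic. Both cases are excluded.

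We can therefore choose a finite set $Y$ of rational points at which $g$ is $C^3$ and which contains:

- a point with $g'>1$, a point with $g'<1$, and a point with $g''<0$;
- three points at which the vectors $(1,g,g')$ are linearly independent.

Mix the uniform distribution on $Y$ with a point mass so that $\int g'd\mu=1$. Put $\kappa=-\int g''d\mu>0$. Linear independence provides $\mu^A$ and $\mu^B$. ∎

These measures can be computed to $n$ digits in time $\mathrm{poly}(n)$, using finite differences for $g''$.

**Marked MDPs.** Consider an MDP whose state-action pairs carry *marks* $(a_0,b_0,a_1,b_1)$. Append to each state a label $(y_0,y_1)\in Y^2$, and set $r_i=y_i$. The initial labels have law $\mu$. After each action, draw the next $y_i$ independently from

$$\mu+\frac{a_i\mu^A+b_i\mu^B}{\gamma(1-\gamma)} .$$

This is a distribution bounded below by $\mu/2$, provided that the marks are smaller in absolute value than a constant $\varrho_0(g,\gamma)$.

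The labels do not affect the underlying dynamics, so a policy that reads them is just a randomized policy in the original MDP. For a policy, let $a_i,b_i$ now denote the expected discounted sums of the marks. The law of $r_i$ under $\nu$ is $\mu+a_i\mu^A+b_i\mu^B$. Hence

$$h_i(\nu,t_i)=\bar h(t_i)+a_iA(t_i)+b_iB(t_i). \tag{4}$$

We always take $c_1=\bar h(0)$ and $\Lambda=[0,2]$, and call $\Delta=h_1-c_1$ the *slack*.

For the quadratic utility, take $\mu$ uniform on $\{-1/2,0,1/2\}$. Then $\mathcal T=[-1/2,1/2]^2$, $A\equiv1$, $B(t)=t$, all data are rational, and

$$\mathcal L=\bar h(0)+\big(a_0+b_0t_0-t_0^2/2\big)+\lambda\big(a_1+b_1t_1-t_1^2/2\big). \tag{5}$$

**Lemma A.2.** *Suppose that the maximum of the right side of (5) over policies is differentiable on $\mathbb R^3$ and $\ell$-smooth on $\mathcal T\times\Lambda$.*

*(i) If the maximizer at $\lambda=2$ has positive slack for $t$ near $t^*$, then the instance is regular.*

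*(ii) If $t$ is $\epsilon$-stationary, there are $\hat t\in\mathcal T$ with $\|\hat t-t\|\le\epsilon$ and an exact saddle point $(\nu,\lambda)$ of $\mathcal L(\cdot,\hat t,\cdot)$ with $\|\nabla_t\mathcal L(\nu,\hat t,\lambda)\|\le\epsilon$.*

*Proof.* For a maximizer $\nu$, the function $\mathcal L(\nu,\cdot,\cdot)$ touches $F$ from below, so their gradients agree at that point. The sample gradients are therefore unbiased, and they are bounded. Positive slack gives Slater's condition. It also shows that the convex function $F(t^*,\cdot)$ is increasing at $2$, so an optimal multiplier lies in $\Lambda$. This proves (i).

For (ii), let $(\hat t,\lambda)$ be a saddle point of the convex-concave function $-F(v,\lambda)+\ell\|v-t\|^2$ on $\mathcal T\times\Lambda$. Then $\hat t$ is the proximal point, so $2\ell\|\hat t-t\|\le\epsilon$. Let $\nu$ maximize $\mathcal L(\cdot,\hat t,\lambda)$. Since $\partial_\lambda\mathcal L=\partial_\lambda F$, the multiplier $\lambda$ minimizes $\mathcal L(\nu,\hat t,\cdot)$. Moreover,

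$$\nabla_t\mathcal L\in2\ell(\hat t-t)+N_{\mathcal T}(\hat t).$$

At an endpoint of a reward range, $\partial_{t_i}\mathcal L$ vanishes or points inward. Hence $|\partial_{t_i}\mathcal L|\le2\ell|\hat t_i-t_i|$ in every case. ∎

### A.3 Proof of Theorem 3.2

Both constructions have one decision followed by an unmarked sink. In both, (5) is strongly concave in the action, so the maximizing action is unique. Danskin's theorem then gives the hypothesis of Lemma A.2 with $\ell=O(1)$. We apply part (ii) of that lemma to the wrapper's output $t$.

**Part (a).** Fix small constants $\varrho$ and $s$ with $s^2\le\varrho/10$. Given $\phi\in\mathcal C$, define

$$\Psi(v)=\frac{\phi(v)}4-\frac{\|v\|^2}2+\frac{s^2v_1^4}{8\varrho},\qquad v=(v_0,v_1)\in\mathcal X .$$

This function is smooth and $\frac12$-strongly concave. The action is $(v,x)\in\mathcal X\times[-1,1]$, with marks

$$a_0=s^2\Psi(v)-\varrho(x+x^2/2),\qquad a_1=\varrho x,\qquad b_i=sv_i .$$

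The maximizer has $x=\lambda-1$, so its slack is

$$\Delta=\varrho(\lambda-1)+s^2v_1^2/2-(t_1-sv_1)^2/2 .$$

Since $t^*\in s\mathcal X$, Lemma A.2(i) gives regularity.

Consider the saddle point at $\hat t$. If $\lambda<1/2$, then $\Delta<0$, which would force $\lambda=2$. So $\lambda\ge1/2$, and the gradient bound gives $\hat t=sv+O(\epsilon)$. If $\lambda=2$, then $\Delta>0$, which would force $\lambda=0$. Hence $\Delta=0$ and

$$\lambda-1=-s^2v_1^2/(2\varrho)+O(\epsilon^2).$$

Optimality of $v$ now gives

$$N_{\mathcal X}(v)\ni\nabla\Psi(v)+(\hat t_0,\lambda\hat t_1)/s=\nabla\phi(v)/4+O(\epsilon).$$

Thus $v'=\Pi_{\mathcal X}(t/s)$ is within $O(\epsilon)$ of an $O(\epsilon)$-KKT point. It follows that $\Pi_{\mathcal X}(v'+\nabla\phi(v'))$ is within $O(\epsilon)$ of $v'$ and is itself $O(\epsilon)$-KKT.

Projected gradient ascent implements a $\delta$-accurate solver with $O(\log(1/\delta))$ queries to $\nabla\phi$. One further query to $\phi$ determines the law of all trajectories of the returned policy. Fact 2.3 completes the proof.

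**Part (b).** Let $e=1/100$ and $s=\epsilon/e$, and hide a parameter $\xi\in\{\pm1/4\}$. The action is $x\in[-1,1]$, with marks

$$a_0=-s^2(x+x^2),\qquad b_0=sx,\qquad a_1=s^2(x+\xi),\qquad b_1=0 .$$

At thresholds $su$, the maximizer is $x=\Pi_{[-1,1]}((\lambda-1+u_0)/2)$. It does not depend on $\xi$. The slack is $s^2(x+\xi-u_1^2/2)$. The optimum of (1) has $t^*=(-s\xi,0)$, so Lemma A.2(i) gives regularity.

At the saddle point, with $u=\hat t/s$, we have $|x-u_0|\le e$ and $\lambda|u_1|\le e$. The formula for $x$ and the bounds $0\le\lambda\le2$ give $|x-(\lambda-1)|\le e$. As in part (a), $\lambda<1/2$ would give negative slack, and $\lambda=2$ would give positive slack. So $|u_1|\le2e$ and the slack vanishes. Therefore

$$|t_0/s+\xi|\le2e+2e^2<1/4,$$

and the sign of $t_0$ determines $\xi$.

Only one label per trajectory has a law that depends on $\xi$. Its two possible laws are bounded below and differ by $O(s^2)$, so their KL divergence is $O(s^4)$. By the chain rule and Pinsker's inequality, identifying $\xi$ with probability $2/3$ takes $\Omega(s^{-4})$ trajectories. ∎

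### A.4 Computing on Spheres

A *spherical program* is a list of vector-valued functions of $u=(u_0,u_1)$, each with a known constant squared norm. The first two are $(\cos u_i,\sin u_i)$ for $i=0,1$. Each coordinate of a later vector is a rational polynomial of degree at most five in the coordinates of earlier vectors. The output $p$ is another such polynomial. We regard unit complex numbers and $5\times5$ unitary matrices as real vectors, with squared norms $1$ and $5$.

**Lemma A.3.** *Given circuits for $\phi\in\mathcal C$ and a number $\eta>0$, one can compute in polynomial time a spherical program with $\|\nabla p-\nabla\phi\|\le\eta$ on $\mathcal X$.*

*Proof.* We read the digits of $u$, compute a local model of $\phi$ with a Boolean circuit, and blend the models from four grids.

*Step 1: Boolean gates.* Encode $0$ by $I$ and $1$ by $D=\operatorname{diag}(-1,-1,1,1,1)$. Let $P$ be the permutation matrix that swaps coordinates 2 and 5. Let $H$ be the orthogonal matrix with columns

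$$\tfrac12(1,-1,1,-1,0),\quad\tfrac12(1,-1,-1,1,0),\quad\tfrac12(1,1,1,1,0),\quad\tfrac12(1,1,-1,-1,0),\quad(0,0,0,0,1).$$

Then $PDP^\top=\operatorname{diag}(-1,1,1,1,-1)$, and $HDH^\top$ is the permutation matrix of $(12)(34)$. Both are involutions, and the square of their product is $D$. Hence

$$\mathrm{NOT}(X)=DX,\qquad\mathrm{AND}(X,X')=(PXP^\top HX'H^\top)^2$$

are correct on encoded bits. They map arbitrary unitary inputs to unitary outputs. Each gate multiplies errors and derivatives, in operator norm, by at most four.

*Step 2: Rounding.* For $(z,w)\in\mathbb R\times\mathbb C$, let $\Gamma(z,w)=(\psi(z),\,w\,q(z)q(-z))$, where

$$\psi(z)=\frac{11z-10z^3+4z^5}5,\qquad q(z)=\frac{5-3z-4z^2+\mathrm i(z-2z^2)}5 .$$

Expanding gives

$$|q(z)|^2=1-\tfrac15z(1+z)(6-4z^2),\qquad1-\psi(z)=(1-z)|q(z)|^2 .$$

Since $\psi$ is odd, $1-\psi(z)^2=(1-z^2)|q(z)q(-z)|^2$. So $\Gamma$ preserves the unit sphere.

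On $[0,1]$ we have $(1+z)(6-4z^2)\ge4$, and hence $\psi(z)\ge z+\frac45z(1-z)$. The poles $(\pm1,0)$ are fixed points, and the Jacobian of $\Gamma$ there has norm $1/\sqrt5$. Its norm is thus at most $1/2$ on a fixed ball around each pole.

If $|z|\ge2^{-n-2}$, then $O(n)$ iterations reach the ball around $(\operatorname{sign}z,0)$. After $N$ more iterations, the distance to the pole and the Jacobian of the whole composition are at most $2^{O(n)-N}$. Finally, the unitary matrix

$$\begin{pmatrix}z&-\bar w\\w&z\end{pmatrix}\oplus I_3$$

equals $I$ at the pole $(1,0)$ and $D$ at the pole $(-1,0)$.

*Step 3: Digits.* Let $\vartheta_0=0$. Choose $\vartheta_1$ such that $e^{\mathrm i\vartheta_1}$ has rational coordinates and $|2^n\vartheta_1-\pi/2|\le1/4$. For $e\in\{0,1\}$, the *cell* of $u_i$ in grid $e$ is $\lfloor2^n(u_i+\vartheta_e)/\pi\rfloor$. Its binary digits are given by the signs of $\sin(2^j(u_i+\vartheta_e))$ for $1\le j\le n$. Repeated squaring supplies these sines and the matching cosines. Use each pair as $(z,w)$ in Step 2.

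Put $\sigma_0(u_i)=\sin^2(2^nu_i)$ and $\sigma_1=1-\sigma_0$. Call $u_i$ *safe for grid $e$* if $\sigma_e(u_i)>1/4$. In that case $|\sin(2^n(u_i+\vartheta_e))|\ge1/4$. Since $|\sin2x|\le2|\sin x|$, all $n$ sines have modulus at least $2^{-n-2}$, and Step 2 applies.

*Step 4: Local models.* For each pair of grids $e=(e_0,e_1)$, we use a Boolean circuit of size $n_c$, polynomial in $n$ and the input size. From the digits of a cell meeting $\mathcal X$, it computes three bounded numbers, to $2n+O(1)$ bits, such that

$$T_e(u)=\alpha_0\sin u_0+\alpha_1\sin u_1+\alpha_2$$

satisfies, on the part of the cell in $\mathcal X$,

$$|T_e-\phi|=O(4^{-n}),\qquad\|\nabla T_e-\nabla\phi\|=O(2^{-n}). \tag{6}$$

It does so by matching the value and gradient of $\phi$ at a rational point of $\mathcal X$ within $O(2^{-n})$ of the cell. The coefficients are bounded because $\cos u_i>1/4$ on $\mathcal X$.

Run this circuit with the gates of Step 1, and read each output matrix $X$ as $(1-\operatorname{Re}X_{11})/2\in[0,1]$. This gives a function $\tilde T_e$ of degree two in the program's coordinates. At all points, $|\tilde T_e|=O(1)$ and $\|\nabla\tilde T_e\|\le2^{O(n+N+n_c)}$. Where both coordinates are safe, $\tilde T_e-T_e$ and its gradient are at most $2^{O(n+n_c)-N}$. A choice of $N=O(n+n_c)$ thus makes (6) hold for $\tilde T_e$ at these points.

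*Step 5: Blending.* For $e\in\{0,1\}$, let

$$\omega_e(u_i)=\Pr\big[\mathrm{Bin}(2J+1,\sigma_e(u_i))>J\big].$$

Then $\omega_0+\omega_1=1$. Each $\omega_e$ is a rational linear combination of the coordinates of $e^{\mathrm il2^nu_i}$, $0\le l\le4J+2$, which we add to the program. The derivative of the binomial tail in $\sigma$ is at most $(2J+1)(4\sigma(1-\sigma))^J$. So $|\omega_e'|\le(2J+1)2^n$ everywhere. At unsafe points, both $\omega_e$ and $|\omega_e'|$ are at most $(2J+1)2^n(3/4)^J$.

For a pair $e$, put $\Omega_e=\omega_{e_0}(u_0)\omega_{e_1}(u_1)$. The output is $p=\sum_e\Omega_e\tilde T_e$, which has degree four. Since $\sum_e\Omega_e=1$,

$$\nabla(p-\phi)=\sum_e\Big[\Omega_e\nabla(\tilde T_e-\phi)+(\tilde T_e-\phi)\nabla\Omega_e\Big].$$

Choose $J=O(n+n_c)$ so that every term with an unsafe coordinate is at most $2^{-n}$. By (6), the other terms are $O(J2^{-n})$. Since $J$ is polynomial in $n$ and the input size, a polynomially large $n$ makes the sum at most $\eta$. ∎

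### A.5 Proof of Lemma 3.7

We use one elementary estimate here and in the next section. Suppose that $\nabla W$ is $L$-Lipschitz on the ball of radius $r$ around $u$, and that $W(v)\ge W(u)+\langle b,v-u\rangle-\xi$ on this ball. Taking $v-u$ of length $r$ in the direction of $b-\nabla W(u)$ gives

$$\|b-\nabla W(u)\|\le\xi/r+Lr/2. \tag{7}$$

The soft maximum is convex, nondecreasing, and 1-Lipschitz in the maximum norm. It satisfies

$$S(x,y)=y+(1+x-y)^2/4\qquad\text{when }|x-y|\le1. \tag{8}$$

All identities below hold on $\mathcal U=[0,3/2]^2$. There $4S(u_i-1,0)=u_i^2$, so $Q=\|u\|^2/2$ is a node. For the moment, allow the eight convex functions $Q\pm\cos u_i$ and $Q\pm\sin u_i$ as additional inputs.

**Simulating the program.** Say that a function $x$ is *carried* if $KQ+x$ and $KQ-x$ are nodes for some $K$. We can always increase $K$ by adding a multiple of $Q$. Constants are carried. So are linear combinations of carried functions, because negation swaps the two nodes.

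If $x$ is carried and $|x|\le1/2$, then (8) gives

$$S(KQ+x,KQ-x)=KQ+x^2+1/4 .$$

After rescaling, every bounded carried $x$ therefore yields a node $K'Q+x^2$.

Now let $X=(x_1,\dots,x_n)$ have carried coordinates and constant squared norm $R$. For $i\ne j$,

$$-x_i^2=\sum_{l\ne i}x_l^2-R,\qquad\pm2x_ix_j=(x_i\pm x_j)^2+\sum_{l\ne i,j}x_l^2-R .$$

Hence all coordinates of $X\otimes X$ are carried, and $X\otimes X$ again has constant norm.

Let $X$ consist of $1$ and all the program vectors processed so far. Three applications of this step carry every monomial of degree at most eight in $X$. This carries the next program vector, which we append to $X$. The monomials themselves are not appended.

Each stage adds polynomially many nodes and polynomially many bits to $K$. Applied to Lemma A.3 with accuracy $\eta/2$, the construction yields nodes $KQ+p$ and $KQ-p$. Both are convex, so $\nabla(KQ+p)$ is $2K$-Lipschitz on $\mathcal U$.

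**Removing the additional inputs.** Let $v$ be affine in $u_i$, so that $v^2$ is a node. If $|v|\le\pi/2$ and $Z=v^2/2+\cos v$, then (8) gives

$$2S(2Z-1,\,v^2)-1=(2v)^2/2+\cos2v .$$

This step multiplies an error in $Z$ by at most four.

For $|v|\le\pi$, start at the angle $2^{-j}v$ with the approximation $Z\approx1$, whose error is $O(16^{-j})$. After $j$ doublings we obtain $v^2/2+\cos v$ within $O(4^{-j})$. Take $v$ to be $u_i$, $u_i\pm\pi/2$ and $u_i-\pi$, with $\pi$ rounded down to a nearby rational. Adding $u_{1-i}^2/2$ and affine terms then approximates all eight inputs.

Errors in the inputs grow by a factor of at most $2^{\mathrm{poly}}$ in the rest of the network, independently of $j$. For any $\zeta>0$ we thus obtain, in time polynomial also in $\log(1/\zeta)$, a smooth network $V$ with

$$|V-KQ-p|\le\zeta\quad\text{on }\mathcal U,$$

where $K$ does not depend on $\zeta$. Since $V$ is convex, (7) applies at each $u\in\mathcal X$ with $W=KQ+p$, $b=\nabla V(u)$, $\xi=2\zeta$ and any $r\le1/4$. Assuming $\eta\le1$, take $r=\eta/(4K)$ and $\zeta=\eta r/8$. Then $\|\nabla V-Ku-\nabla p\|\le\eta/2$ on $\mathcal X$. ∎

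### A.6 Proof of Theorem 3.3 and Theorem 3.5(a, c)

We reduce from Fact 2.4. Let $\phi\in\mathcal C$ and $\eta\le1$ be given.

**Step 1: A fixed-point problem.** Take $V$ and $K$ from Lemma 3.7 with accuracy $\eta/4$. We can compute $M=2^{\mathrm{poly}}$, with $M\ge K$, that bounds $\|\nabla V\|$ and the Lipschitz constant of $\nabla V$ on all of $\mathbb R^2$. Indeed, a sum multiplies both bounds by its total weight and adds $\|d\|$ to the first. A soft maximum preserves a gradient bound $M_0$ and adds at most $2M_0^2$ to the Lipschitz constant.

Define

$$G(u)=\max_{v\in\mathcal X}\{\langle v,u\rangle-\|v\|^2/2\}=\sum_{i}\Big[\frac{u_i}4-\frac1{32}+\frac12S\big(2u_i-\tfrac32,0\big)\Big],$$

so that $\nabla G=\Pi_{\mathcal X}$. Put $\theta=\eta/(16M^2)$ and $W=(1-\theta K)G+\theta V$. Then $W$ is a smooth network, $\|\nabla W\|\le2$, and $\nabla W$ is 2-Lipschitz. We claim that

$$\|\nabla W(u)-u\|\le\theta\eta/4\quad\Longrightarrow\quad v=\Pi_{\mathcal X}(u)\text{ is $\eta$-KKT for }\phi. \tag{9}$$

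The hypothesis says that $u-v$ is within $\theta\eta/4$ of $\theta(\nabla V(u)-Kv)$. So $\|u-v\|\le4\theta M$, and hence $\|\nabla V(u)-\nabla V(v)\|\le\eta/4$. It follows that the vector $(u-v)/\theta\in N_{\mathcal X}(v)$ is within $3\eta/4$ of $\nabla\phi(v)$. This proves (9).

**Step 2: Two actions.** Let $S_c(x,y)=\max_{a\in[0,1]}\{ax+(1-a)y+ca(1-a)\}$. Splitting the range of $a$ at $1/2$ gives

$$S_c(x,y)=S_{c/4}\Big(\max\{x,y\},\ \frac{x+y}2+\frac c4\Big).$$

Also $0\le S_c(x,y)-\max\{x,y\}\le c/4$. Iterating the identity replaces a soft maximum by $O(j)$ sums and hard maxima, with uniform error at most $4^{-j}$. So for any $\zeta>0$, a hard network of size polynomial also in $\log(1/\zeta)$ approximates $W$ within $\zeta$ on $\mathbb R^2$.

Write $\tilde W$ for this network in the *hard version*, which proves Theorem 3.5. In the *smooth version*, which proves Theorem 3.3, let $\tilde W=W$ and $\zeta=0$.

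**Step 3: The MDP.** The nodes $V_1,\dots,V_N=\tilde W$ have the form

$$V_l(u)=\max_a\Big\{\alpha_l(a)+\langle d_l,u\rangle+\sum_{j<l}w_{lj}(a)V_j(u)\Big\},$$

where $a$ ranges over $[0,1]$ or $\{0,1\}$. Let $Z\ge1$ bound every $\sum_jw_{lj}(a)$. Make each node a state. From $l$, move to $j$ with probability

$$\gamma^{-1}(Z/\gamma)^{j-l}w_{lj}(a)\le w_{lj}(a)/Z,$$

and otherwise to an unmarked sink. Attach the vector $(\alpha,d)=(Z/\gamma)^{N-l}(\alpha_l(a),d_l)$ to the pair $(l,a)$.

By induction, the optimal value at $l$ for the reward $\alpha+\langle d,u\rangle$ is $(Z/\gamma)^{N-l}V_l(u)$. Let $\mathcal K$ be the set of expected discounted sums $(a,b)$ of $(\alpha,d)$ that policies attain from state $N$. Then

$$\max_{(a,b)\in\mathcal K}\{a+\langle b,u\rangle\}=\tilde W(u). \tag{10}$$

On $\mathcal K$ we have $|a|\le2^{\mathrm{poly}}$. We also have $\|b\|\le2$, because $W$ is 2-Lipschitz. Give these states the marks $2(s^2\alpha,\,sd_0,\,0,\,sd_1)$. Here $s=2^{-\mathrm{poly}}$ is small enough that all marks are below $\varrho_0$ and $s|a|\le1$ on $\mathcal K$.

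Add an *exchange state* that leads to the sink. With a small constant $\varrho$, its actions and marks are as follows:

- in the smooth version, $x\in[-1,1]$ (a rescaling of $[0,1]$) with marks $2\varrho(-x-x^2/2,\,0,\,x,\,0)$;
- in the hard version, $x\in\{\pm1\}$ with marks $2\varrho(-x,\,0,\,x,\,0)$.

Start at state $N$ or at the exchange state, each with probability $1/2$.

From now on, $x$ denotes the mean exchange action. Let $\chi$ be half its second moment in the smooth version, and $\chi=0$ in the hard version. A policy chooses $(a,b)\in\mathcal K$ and $(x,\chi)$ independently. By (4),

$$\begin{aligned}\mathcal L&=\bar h(t_0)+(s^2a-\varrho x-\varrho\chi)A(t_0)+sb_0B(t_0)+\lambda\Delta,\\ \Delta&=\bar h(t_1)-\bar h(0)+\varrho xA(t_1)+sb_1B(t_1).\end{aligned} \tag{11}$$

If the label probabilities or $c_1$ are irrational, round them within $s^3$. This changes $\mathcal L$ and $\nabla_t\mathcal L$ by $O(s^3)$, uniformly. Set $\epsilon=s^3$.

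**Step 4: Decoding a critical point.** Suppose that (2) holds for (11) with error $O(s^3)$. All implied constants depend only on $g$ and $\gamma$.

By concavity and Lemma A.1, there are constants $c,C>0$ such that, on the reward range,

$$|\bar h'(t)|\ge c|t|,\qquad\bar h(t)\le\bar h(0)-ct^2/2,\qquad|A'(t)|\le C|t|.$$

We fix $\varrho\le c/(3C)$. Then

$$|\partial_{t_i}h_i|\ge c|t_i|/2-O(s)\qquad\text{for every policy and }i=0,1. \tag{12}$$

In particular, $t_0=O(s)$.

We next show that $\lambda\ge\lambda_0:=\kappa/(4\max|A|)$, where $\lambda_0\le1/4$. The exchange state contributes

$$\varrho A(t_0)\big[(\lambda'-1)x-\chi\big],\qquad\lambda'=\lambda A(t_1)/A(t_0).$$

If $\lambda<\lambda_0$, then $|\lambda'|\le1/2$, so near-optimality of the policy forces $x\le-1/4$ in both versions. Since $|A(t_1)-\kappa|\le Ct_1^2/2$, we get $\Delta\le-\varrho\kappa/4+O(s)$. Raising $\lambda$ to $2$ then lowers $\mathcal L$ by a constant, contradicting (2).

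With $\lambda\ge\lambda_0$, (12) gives $t_1=O(s)$. Hence

$$A(t_i)=\kappa+O(s^2),\qquad B(t_i)=\kappa t_i+O(s^2),\qquad\Delta=\kappa\varrho x+O(s^2).$$

Near-optimality of the exchange action and of the multiplier give, respectively,

$$(\lambda-1)x-\chi\ge(\lambda-1)^2/2-O(s^2),\qquad(\lambda-1)x\le-|x|+O(s^2).$$

Together these imply $\lambda=1+O(s)$ and $|x|+\chi=O(s^2)$.

Put $u=t/s$. Taylor expansion gives $\partial_{t_i}h_i=\kappa s(b_i-u_i)+O(s^2)$, so $b=u+O(s)$. The terms of (11) that involve $(a,b)$ equal

$$\kappa s^2\big(a+\langle b,u\rangle+O(s)\big),$$

uniformly over $\mathcal K$. Near-optimality and (10) thus give $a+\langle b,u\rangle\ge\tilde W(u)-O(s)$. Applying (10) again,

$$W(v)\ge W(u)+\langle b,v-u\rangle-O(s+\zeta)\qquad\text{for all }v .$$

By (7), $\|\nabla W(u)-u\|=O(\sqrt{s+\zeta})$.

Choose first $\zeta$ and then $s$ below a small constant times $(\theta\eta)^2$. Both have polynomially many bits. By (9), $\Pi_{\mathcal X}(t/s)$ solves the given instance.

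**Step 5: The side conditions.** By (12), the optimal thresholds of every policy are $O(s)$. The action $x=1$ gives $\Delta\ge\varrho\kappa/2$ whenever $|t_1|$ is below a constant. This completes Theorem 3.5(a).

In the smooth version with the quadratic utility, on $\mathcal T\times\Lambda$,

$$F(t,\lambda)=\bar h(0)+s^2W(t_0/s,\lambda t_1/s)+\varrho(\lambda-1)^2/2-t_0^2/2-\lambda t_1^2/2 .$$

The function $s^2W(\cdot/s)$ has a bounded, 2-Lipschitz gradient, so $\ell=O(1)$. Lemma A.2(i) gives regularity. By Lemma A.2(ii), an $\epsilon$-stationary $t$ is within $s^3$ of an $\epsilon$-critical point. Since $\nabla W$ is 2-Lipschitz, $u=t/s$ again satisfies $\|\nabla W(u)-u\|=O(\sqrt s)$. This proves Theorem 3.3.

In the hard version with the quadratic utility, $\mathcal L(\nu,t,1)$ does not depend on $x$. Take a maximizer over $(\nu,t)$. It has $t=sb$, so its slack is $\varrho x+s^2b_1^2/2$. Choose $x\in[-1,1]$ to make the slack zero. The resulting pair is feasible for (1) and has objective value $\max_{\nu,t}\mathcal L(\nu,t,1)$. Together with weak duality, this proves Theorem 3.5(c). ∎

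### A.7 Proof of Theorem 3.5(b) and Proposition 3.6

**Membership in CLS.** On the product of the occupancy polytope and $\mathcal T$, consider

$$\min_{\lambda\in\Lambda}\big\{\mathcal L(\nu,t,\lambda)+\xi\|\lambda\|^2\big\}.$$

The minimizer is obtained by clipping each $-(h_i-c_i)/(2\xi)$ to its interval. The gradient is $\nabla_{\nu,t}\mathcal L$ at this minimizer, and it is Lipschitz with a computable constant. Both the function and its gradient are computed by arithmetic circuits of bounded multiplicative depth. By Fact 2.4, finding a $\xi$-KKT point is in CLS.

At such a point, each of the following holds with error at most $2^{\mathrm{poly}}\xi$:

- $\nu$ is optimal, because $\mathcal L$ is affine in $\nu$;
- $\lambda$ is optimal, because the regularizer is small;
- $\nabla_t\mathcal L$ vanishes, because it points inward on the boundary of $\mathcal T$.

A sufficiently small $\xi$ therefore gives (2). ∎

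**One threshold.** For each $t$, linear programming gives a saddle point $(\nu_t,\lambda_t)$ of $\mathcal L(\cdot,t,\cdot)$ to any desired precision. The derivative $\partial_t\mathcal L(\nu_t,t,\lambda_t)$ is nonnegative at the left end of $\mathcal T$ and nonpositive at the right end.

Bisect on the sign of this derivative, and stop if its modulus is at most $\epsilon/2$. If the search does not stop, polynomially many steps give points $t_-<t_+$, at distance at most $2^{-\mathrm{poly}}\epsilon$, with a positive derivative at $t_-$ and a negative one at $t_+$.

By Lipschitz continuity, both saddle pairs satisfy the first inequality of (2) at $t_-$, and the second pair has derivative at most $\epsilon/2$ there. The left side of that inequality is convex in $(\nu,\lambda)$, so the inequality holds along the segment between the pairs. By continuity, some point of the segment has $|\partial_t\mathcal L|\le\epsilon$. Hence $t_-$ is $\epsilon$-critical. ∎
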